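# A Basis-Free Proof That SHAP Attributions Are Unique

Claude

*Autonomous unpublished manuscript*

## Abstract

The case for explaining predictions with Shapley values rests on a uniqueness theorem, which Lundberg and Lee derive from a result of Young. The standard proofs of that result either expand a game in a basis of unanimity games or construct a chain of increasingly symmetric games. We give a one-paragraph uniqueness proof that needs neither step. The marginal contribution of a feature is itself a game. Passing to that game preserves the feature's attribution and makes the feature necessary, so uniqueness follows by counting necessary features. The theorem as Lundberg and Lee printed it is known to be false, chiefly because it omits symmetry. We prove the corrected theorem in full, for arbitrary nonlinear attribution rules and with missing features allowed, using no outside result.

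## 1 Introduction

A prediction can be divided among the features of its input in many ways. Theorem 1 of Lundberg and Lee [1] offers a reason to prefer one of them: it asserts that local accuracy, missingness and consistency force the Shapley values [2]. The theorem does not assume that attributions depend linearly on the model, and this is its whole difficulty. One cannot simply solve the problem on elementary models and add the answers. In [1], that difficulty is passed to Young's theorem [3].

The printed statement also needs repair [6, 7]. A symmetry assumption must be restored, the intercept must be fixed, and the weights in the formula must be corrected. Section 5.2 shows that none of these changes can be avoided. This note does three things:

1. We observe that the differences appearing in the consistency property are *commuting projections*, and describe what earlier proofs use in their place (Section 2).

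2. We prove the corrected theorem from this observation (Section 3). The proof needs only a special case of symmetry, so it also yields a true theorem with just three properties.

3. For completeness, we derive the regression form of the Shapley values, which is the other theorem of [1] (Section 4). We then illustrate the proof and its hypotheses on small examples (Section 5).

## 2 Attribution Methods and Marginal Games

Fix an input $x$, its simplified form $x'\in\{0,1\}^M$, and a map $h_x$ from binary vectors to inputs with $h_x(x')=x$. We identify a binary vector with the set $S\subseteq\{1,\dots,M\}$ of its nonzero positions. Let $A$ be the set corresponding to $x'$, and let $n=|A|$. Each model $f$ gives a *game*, that is, a real function on these sets:

$$v(S)=f_x(S)=f(h_x(S)).$$

In particular, $v(A)=f(x)$.

**Definition 1.** An *additive feature attribution method* assigns real numbers $\phi_0,\dots,\phi_M$ to each model. They define the explanation $g(S)=\phi_0+\sum_{i\in S}\phi_i$.

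**Definition 2.** The *marginal game* of feature $i$ is

$$\Delta_i v(S)=v(S)-v(S\setminus i).$$

A feature $i\in A$ is *necessary* for $v$ if $\Delta_i v=v$. Equivalently, $v(S)=0$ whenever $i\notin S$.

The expression

$$\Delta_i\Delta_j v(S)=v(S)-v(S\setminus i)-v(S\setminus j)+v(S\setminus\{i,j\})$$

is symmetric in $i$ and $j$, and reduces to $\Delta_i v(S)$ when $i=j$. Hence

$$\Delta_i\Delta_j=\Delta_j\Delta_i,\qquad \Delta_i\Delta_i=\Delta_i. \tag{1}$$

Let $\mathcal V$ be the set of games arising from the models under consideration. The appeal to Young's theorem in [1] treats every game as available, which is the case when $h_x$ is injective and all models are allowed. We assume only that

$$v\in\mathcal V,\ i\in A\quad\Longrightarrow\quad \Delta_i v\in\mathcal V. \tag{2}$$

The two main earlier proofs share a plan, which we also follow. Consistency transfers some of the attributions to easier games, and symmetry divides what is left. The proofs differ in how they produce the easier games.

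### 2.1 Unanimity Expansions

Young [3] first writes a game as a linear combination of the unanimity games $u_T(S)=\mathbf 1[T\subseteq S]$. He then inducts on the number of terms. A player who belongs to every $T$ in the expansion is handled by symmetry. For any other player $i$, he deletes the terms that omit $i$. Neyman [5] shows that the characterization remains true on the additive group generated by the subgames of a single game.

Young's proof is the closest to ours. Written in his basis, $\Delta_i v$ is exactly his auxiliary game.

### 2.2 Successive Symmetrization

Pintér [4] avoids the basis by enlarging a set of interchangeable players one player at a time. Each step builds a new game from sums of marginal contributions. He needs a structure lemma for interchangeable sets to show that this game is well defined and has the required symmetry.

The idea of inducting on a growing set of equally treated players comes from that proof. Our contribution is to take the necessary features as that set. The single subtraction $\Delta_i$ then enlarges it, and (1) replaces both the expansion and the symmetrization.

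### 2.3 Corrections to the SHAP Axioms

Sundararajan and Najmi [6] showed that symmetry does not follow from the three properties in [1]. Van Batenburg [7] gives a detailed counterexample, corrects the formula, and proves a repaired theorem by reduction to Young's. The weak symmetry axiom used below, equal treatment of necessary players, is taken from Béal and Navarro [8]. They show that it can replace ordinary symmetry in many characterizations, and we claim no novelty for this weakening.

## 3 Necessary Features Determine the Attributions

The first three properties are those of [1]. We write attributions as functions of the game rather than of the model. This loses nothing: consistency, applied in both directions, gives the same $\phi_1,\dots,\phi_M$ to two models with the same game, and local accuracy fixes $\phi_0$.

The first property fixes the total to be divided. It includes the intercept condition, which [1] imposes in its discussion of Theorem 2.

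**Property 1 (Local accuracy).** $\phi_0(v)=v(\varnothing)$ and $\phi_0(v)+\sum_{i\in A}\phi_i(v)=v(A)$.

The second gives nothing to absent features.

**Property 2 (Missingness).** $\phi_i(v)=0$ for every feature $i\notin A$.

The third compares one feature across two models.

**Property 3 (Consistency).** If $\Delta_i v'(S)\ge\Delta_i v(S)$ for all $S$, then $\phi_i(v')\ge\phi_i(v)$.

The fourth is the part of symmetry that we need.

**Property 4 (Equal treatment of necessary features).** If $i,j\in A$ are both necessary for $v$, then $\phi_i(v)=\phi_j(v)$.

Ordinary symmetry requires equal attributions for $i,j\in A$ whenever $v(S\cup i)=v(S\cup j)$ for all $S$ containing neither feature. It implies Property 4, since both sides are zero for two distinct necessary features.

**Theorem 1.** *Exactly one additive feature attribution method on $\mathcal V$ has Properties 1–4. It is given by $\phi_0(v)=v(\varnothing)$ and $\phi_i(v)=\mathrm{Sh}_i(v)$, where*

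$$\mathrm{Sh}_i(v)=\sum_{\varnothing\ne S\subseteq A} w_{|S|}\,\Delta_i v(S),\qquad w_s=\frac{(s-1)!\,(n-s)!}{n!}. \tag{3}$$

**Proof.** *Uniqueness.* Suppose two methods $\phi$ and $\psi$ have the four properties and disagree on some game. Choose such a game $v$ with as many necessary features as possible. Let $i\in A$ be any feature that is not necessary for $v$. By (1), the necessary features of $\Delta_i v$ include $i$ and all those of $v$, so the two methods agree on $\Delta_i v$. Since $\Delta_i(\Delta_i v)=\Delta_i v$, Property 3 applied in both directions gives the outer equalities in

$$\phi_i(v)=\phi_i(\Delta_i v)=\psi_i(\Delta_i v)=\psi_i(v).$$

By Properties 1 and 2, the methods also agree on the intercept and on the features outside $A$. They therefore leave the same total to the necessary features of $v$, if there are any, and by Property 4 both divide it equally. Thus $\phi(v)=\psi(v)$, a contradiction.

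*Existence.* If $i\notin A$, every term of (3) is zero, which gives Property 2. The weights are positive, which gives Property 3. If $i$ and $j$ are necessary, then $\Delta_i v=v=\Delta_j v$, which gives Property 4. Finally, list $A$ in a uniformly random order, and let $S_i$ consist of $i$ and its predecessors. For $i\in S\subseteq A$, the probability that $S_i=S$ is $w_{|S|}$. Hence $\mathrm{Sh}_i(v)=E[\Delta_i v(S_i)]$. In every order, $\sum_{i\in A}\Delta_i v(S_i)$ telescopes to $v(A)-v(\varnothing)$, which gives Property 1. ∎

The existence argument is Shapley's random-order argument [2]. Formula (3) also satisfies ordinary symmetry, because its weights depend only on $|S|$. Theorem 1 therefore remains true with ordinary symmetry in place of Property 4. Taking $A=\{1,\dots,M\}$ and $\mathcal V=\{v:v(\varnothing)=0\}$ then gives Young's theorem.

Lundberg and Lee aimed for a theorem with no separate symmetry axiom. One is obtained by letting the two feature indices in consistency differ.

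**Corollary 1 (Three properties).** *The method of Theorem 1 is the only one that has Properties 1 and 2 and satisfies, for all $i,j\in A$ and $v,v'\in\mathcal V$,*

$$\Delta_j v'(S)\ge\Delta_i v(S)\ \text{ for all }S\quad\Longrightarrow\quad\phi_j(v')\ge\phi_i(v). \tag{4}$$

**Proof.** Formula (3) satisfies (4), because its weights are positive and do not depend on the feature. Conversely, the case $i=j$ of (4), together with missingness, gives Property 3. If $i$ and $j$ are necessary for $v$, then $\Delta_i v=\Delta_j v$, and (4) applied in both directions gives Property 4. ∎

## 4 Shapley Values by Regression

Kernel SHAP computes (3) by weighted least squares. This characterization goes back to Charnes et al. [9]; see also [10]. The argument below is the usual orthogonality check, and we do not claim it as new.

Assume $n\ge2$. For $S\subseteq A$ of size $s$ with $0<s<n$, put

$$\pi(S)=\frac{n-1}{\binom ns\,s\,(n-s)}.$$

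When no feature is missing, this is the kernel of [1]. Its infinite weights at $\varnothing$ and $A$ are expressed here as constraints.

**Theorem 2 (Shapley kernel).** *Among explanations $g(S)=\phi_0+\sum_{i\in S}\phi_i$ on subsets of $A$ with $g(\varnothing)=v(\varnothing)$ and $g(A)=v(A)$, the loss*

$$L(g)=\sum_{\varnothing\ne S\subsetneq A}\pi(S)\,[v(S)-g(S)]^2$$

*has a unique minimizer, namely the explanation $g^*$ of Theorem 1.*

**Proof.** Let $r=v-g^*$, so that $r(\varnothing)=r(A)=0$. For $i\in A$, the random-order formula gives $\mathrm{Sh}_i(g^*)=\mathrm{Sh}_i(v)$. Since (3) is linear, $\mathrm{Sh}_i(r)=0$.

For $0<s<n$, the coefficient of $r(S)$ in $\mathrm{Sh}_i(r)$ is $w_s=\pi(S)\frac{n-s}{n-1}$ if $i\in S$, and $-w_{s+1}=-\pi(S)\frac{s}{n-1}$ otherwise. Therefore

$$\sum_{\varnothing\ne S\subsetneq A}\pi(S)\,r(S)\,\bigl(n\,\mathbf 1[i\in S]-|S|\bigr)=0. \tag{5}$$

Every admissible $g$ has the form $g^*+e$, where $e(S)=\sum_{i\in S}e_i$ and $\sum_{i\in A}e_i=0$. Multiplying (5) by $e_i$ and summing over $i$ gives $\sum_S\pi(S)r(S)e(S)=0$. Hence

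$$L(g)=L(g^*)+\sum_{\varnothing\ne S\subsetneq A}\pi(S)\,e(S)^2 .$$

The singleton terms make the last sum positive unless every $e_i$ is zero. ∎

## 5 Examples and Comparisons

### 5.1 A Worked Example

Consider a two-player version of the max allocation problem in [1], with scores 5 and 4. The proof of Theorem 1 finds $\phi_1(v)$ from three games:

| Game | $\varnothing$ | $\{1\}$ | $\{2\}$ | $\{1,2\}$ | Necessary features |
|---|---|---|---|---|---|
| $v$ | 0 | 5 | 4 | 5 | none |
| $\Delta_1v$ | 0 | 5 | 0 | 1 | 1 |
| $\Delta_2\Delta_1v$ | 0 | 0 | 0 | −4 | 1, 2 |

In the last game, each feature receives $-2$. Feature 2 keeps that attribution in $\Delta_1v$, which leaves $1-(-2)=3$ to feature 1. Feature 1 keeps that attribution in $v$, so the attributions for $v$ are $(3,2)$.

### 5.2 Why the Printed Statement Must Change

**Symmetry.** The fixed-order rule $\phi_0(v)=v(\varnothing)$, $\phi_i(v)=\Delta_i v(A\cap\{1,\dots,i\})$ has Properties 1–3. So does the rule that uses the reverse order. For $M=n=2$ and the game $z_1z_2$, they give $(0,1)$ and $(1,0)$. Thus Properties 1–3 do not give uniqueness. Counterexamples of this kind appear in [6, 7].

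**Intercept.** If $\phi_0$ is left free, the rule $\phi_0=f(x)$, $\phi_1=\dots=\phi_M=0$ meets every other requirement, including symmetry.

**Weights.** The weight printed in [1] is $|S|!\,(M-|S|-1)!/M!$, which is undefined when $|S|=M$. It is the usual weight for a set that excludes $i$, whereas the sum is written for sets that include $i$. When features are missing, $M$ must also be replaced by $n$. The weights in (3) agree with the correction in [7].

**Domain.** Some assumption such as (2) is needed. Let $M=n=3$, and let $h_x$ take just two values, according to the Boolean function $u=z_1\wedge(z_2\vee z_3)$. The available games are then $a+bu$ with $a,b\in\mathbb R$. Each $\Delta_i u$ is nonnegative and not identically zero, so the rule $\phi_0=a$, $\phi_i=b/3$ has Properties 1–4. The Shapley values, however, are $(2b/3,\,b/6,\,b/6)$.

### 5.3 Comparison with Earlier Proofs

| Proof | Preparation | Auxiliary game | Induction on |
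|---|---|---|---|
| Young [3] | Expansion of every game in unanimity games | The terms of the expansion that contain $i$ | Number of terms, up to $2^n-1$ |
| Pintér [4] | Structure lemma for interchangeable players | Built from sums of marginals, then shown to be well defined and symmetric | Size of an interchangeable set, up to $n$ |
| Section 3 | Identity (1) | $v(S)-v(S\setminus i)$ | Number of necessary features, up to $n$ |

Because it uses only (2), our proof applies unchanged to some smaller domains. One is Neyman's [5]. The subgames $v_T(S)=v(S\cap T)$ satisfy $\Delta_i v_T=v_T-v_{T\setminus i}$, so the additive group they generate satisfies (2). Pintér's method also handles classes that fail (2), such as monotone games. Our proof does not cover those classes, and they are not part of the theorem in [1].

## 6 Conclusion

Consistency implies that a feature receives the same attribution in a game as in its own marginal game. That feature is necessary in the marginal game, and features that were already necessary remain so. Once necessary features are treated equally, these facts and the fixed total determine every attribution. This proves the corrected SHAP uniqueness theorem, and Young's theorem with it, directly from the definitions.
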